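\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title{Limits of inherent regularization for nearly incompressible poroelasticity:
Euclidean GMRES can lock on graded meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Huang and Wang add an inherent rank-one term to the lowest-order weak Galerkin system of linear
poroelasticity. On quasi-uniform meshes, they bound the Euclidean residual of left-preconditioned GMRES
essentially independently of the mesh size and of $\epsilon=\mu/(\lambda+\mu)$.
It is shown that this result does not extend to shape-regular meshes, for any nonnegative regularization parameter.
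For explicit corner-graded meshes of the unit square with $N$ elements, a gravity load, small $\epsilon$,
and the other parameters fixed, the number of iterations for a relative tolerance $\eta$ has the exact order
$\min\{N,\epsilon^{-1}\log(1+\epsilon\eta^{-2})\}$, although the eigenvalues seen by the iteration stay away from zero.
Two- and three-dimensional meshes with $n$ geometric layers of nonobtuse elements at a convex corner are also studied,
for $\epsilon$ below a threshold depending on the mesh and the other parameters.
In the worst case GMRES then needs order $n$ iterations to halve the residual, and any modification
that makes this count bounded must have rank at least of order $n$.
All results assume exact arithmetic and exact block solves.

\medskip
\noindent\textbf{Keywords:} Inherent regularization, Poroelasticity, GMRES, Lower bounds, Graded meshes, Weak Galerkin.

\medskip
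\noindent\textbf{Mathematics Subject Classification (2020):} 65F08, 65F10, 65N30, 74F10

\section{Introduction}

We study how far the parameter-free convergence of preconditioned GMRES for linear poroelasticity
extends beyond quasi-uniform meshes. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a Lipschitz polytope.
In Biot's model, the displacement $\V u$ and the fluid pressure $p$ satisfy
\begin{equation}\label{biot}
\begin{cases}
-\nabla\cdot\big(2\mu\varepsilon(\V u)+\lambda(\nabla\cdot\V u)\V I\big)+\alpha\nabla p=\V f,\\
\partial_t(\alpha\nabla\cdot\V u+c_0p)-\nabla\cdot(\kappa\nabla p)=s,
\end{cases}
\end{equation}
with constants $\mu,\alpha,\kappa>0$ and $\lambda,c_0\ge0$. We impose $\V u=0$ and $p=0$ on $\partial\Omega$.
The locking regime is the limit $\epsilon=\mu/(\lambda+\mu)\to0$.

In this regime the constant pressure makes the three-field systems for \eqref{biot} nearly singular.
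The known remedies treat this as a defect of rank one. Lee et al.~\cite{LMW} and B{\ae}rland et al.~\cite{BLMW}
correct the preconditioner, and Khan and Zanotti~\cite{KZ} remove the mean from the total pressure.
Huang and Wang~\cite{HW}, building on \cite{HWstokes,HWprimal}, add a rank-one term that vanishes on the solution.
For $c_0>0$ and quasi-uniform meshes, their Theorem~4.2 bounds the Euclidean norm of the preconditioned GMRES
residual with a factor and a constant that are essentially independent of $h$ and $\epsilon$.
This is also the norm minimized in their computations.

Quasi-uniformity may look like a technical assumption. The preconditioner contains the exact pressure mass matrix,
and a suitable regularization parameter gives uniform eigenvalue bounds on every mesh.
Eigenvalues do not determine the convergence of GMRES, however \cite{GPS}, and Matalon and Spillane~\cite{MS}
construct matrices and weights for which Euclidean and weighted GMRES follow unrelated convergence curves.
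For finite element systems, Cai and Zou~\cite{CZ} showed that the usual theory cannot establish Euclidean optimality
of additive Schwarz preconditioning. Sarkis and Szyld~\cite{SS} and Bootland et al.~\cite{BDGMS}
obtained upper bounds from norm equivalence, with a logarithmic loss.
These works do not give lower bounds on the iteration count for a finite element preconditioner.

The objective of this work is to prove such lower bounds for the solver of \cite{HW}, together with
matching upper bounds. There are two main results.
\begin{enumerate}
\item \emph{Low-rank regularization does not prevent stagnation} (Theorem~\ref{thm:stag}).
Let the mesh contain $n$ geometric layers of nonobtuse elements at a convex corner; elsewhere it is arbitrary.
Let $\epsilon$ be sufficiently small, depending on the mesh and the other parameters.
After any further modification of rank $m\ge0$, and for each $k$, some initial residual gives
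\[
\|\V r_k\|^2\ge\big(1-Ck(1+mk)/n\big)\|\V r_0\|^2 .
\]
For locally refined uniform meshes of the square and the cube with $c_0>0$, this gives the exact order
of the worst-case iteration count, and of the rank needed to make the count bounded (Corollary~\ref{cor:rank}).
\item \emph{The solver locks} (Theorem~\ref{thm:lock}).
On explicit shape-regular meshes of the unit square with $N$ elements, take a gravity load and a zero initial guess,
and fix $\mu,\alpha,c_0,\kappa$ and the time step. For all $\epsilon$ below a threshold independent of $N$,
and every nonnegative regularization parameter,
\[
c\,k^{-1/2}e^{-C\epsilon k}\le\frac{\|\V r_k\|}{\|\V r_0\|}\le C\,k^{-1/2}e^{-c\epsilon k},\qquad 1\le k\le cN .
\]
The error in the energy norm obeys a lower bound of the same type.
\end{enumerate}

Both results have the same cause. The Euclidean norm gives all layers the same weight, and a pressure that is
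constant across many layers is almost annihilated by the Schur complement.
In this norm the constant pressure therefore has many companions, and one inherent identity cannot remove them all.
At the continuous level this corresponds to the zero, at exponent one, of the corner symbol of
Costabel et al.~\cite[(3.5)]{CCDL}. Our proofs are entirely discrete. The second one uses the geometric
pseudo-eigenvectors of Toeplitz matrices \cite{RT}; see \cite{LS} for the slow initial phase of GMRES on such matrices.

Section~\ref{sec:wg} recalls the discretization. Section~\ref{sec:reg} describes the regularized system and gives
upper bounds on general meshes. The two main results are proved in Sections~\ref{sec:stag} and~\ref{sec:lock},
and Section~\ref{sec:concl} contains conclusions.

\section{Weak Galerkin discretization}\label{sec:wg}

Consider a conforming simplicial mesh of $\Omega$ with $N$ elements. A lowest-order weak Galerkin function $v$ has
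a value $v_K$ on each element and a value $v_e$ on each facet, with $v_e=0$ on $\partial\Omega$.
Let $\boldsymbol\nu_{K,e}$ be the outer normal of $K$ on $e$, scaled to length $|e|$.
Let $\V x_K$ be the barycenter of $K$, and $\hat v_K$ the arithmetic mean of the facet values of $K$.
Testing the definition of the weak gradient in $RT_0(K)$ with constants and with $\V x-\V x_K$ gives
\begin{equation}\label{energy}
\|\nabla_wv\|_K^2=\frac1{|K|}\Big|\sum_{e\subset\partial K}v_e\boldsymbol\nu_{K,e}\Big|^2
+\frac{d^2|K|^2}{\|\V x-\V x_K\|_K^2}\,|v_K-\hat v_K|^2 .
\end{equation}
The first term is the Dirichlet energy of the affine function with values $v_e$ at the facet barycenters.
Eliminating the element values therefore gives the Crouzeix--Raviart stiffness matrix \cite{CR},
and distributes each element load equally among the facets of the element.

Let $A_p$ be the matrix of the sum of \eqref{energy} over all elements, and let $A_1$ consist of $d$ copies of $A_p$. Set
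\[
(B\V u)_K=\sum_{e\subset\partial K}\V u_e\cdot\boldsymbol\nu_{K,e},\qquad M=\operatorname{diag}(|K|),\qquad
\tilde D=c_0M+\kappa\Delta t\,\tilde A_p ,
\]
where $\tilde A_p$ results from $A_p$ by eliminating the facet values.
In \cite{HW}, $B$ and $M$ are called $B^\circ$ and $M_p^\circ$. One implicit Euler step reads
\begin{equation}\label{twofield}
\big(\mu A_1+(\lambda+\mu)B^TM^{-1}B\big)\V u-\alpha B^Tp=\V b_1,\qquad -\alpha B\V u-\tilde Dp=\V b_2 .
\end{equation}
The element entries of $\V b_1$ are $\int_K\V f$ and its facet entries vanish.
For $s=0$ and zero data at the previous time level, $\V b_2=0$.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, while $\|\cdot\|_0$ and $(\cdot,\cdot)_0$
are the $L^2$ norm and inner product of piecewise constants. We write $\V1$ for the constant function one, and put
\[
\Sigma=M^{-1}BA_1^{-1}B^T .
\]
The following facts are standard.

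\begin{lem}\label{lem:sigma}
Let $\beta\in(0,1]$ be the inf-sup constant of the divergence on $\Omega$.
On every mesh, $\Sigma$ is self-adjoint in $L^2$, $\Sigma\V1=0$, and the eigenvalues of $\Sigma$
on functions of mean zero lie in $[\beta^2,d]$.
\end{lem}
\begin{proof}
We have $B^T\V1=0$ and $(\Sigma q,q)_0=\sup_{\V v}(q^TB\V v)^2/\V v^TA_1\V v$.
The upper bound follows from \eqref{energy} and $|\operatorname{tr}F|^2\le d|F|^2$.
For the lower bound, take the facet means of a field in $H^1_0(\Omega)^d$ and set $\V v_K=\hat{\V v}_K$.
This preserves the element means of the divergence and does not increase the energy.
\end{proof}

\section{Inherent regularization on general meshes}\label{sec:reg}

The numerical pressure $\V z=-M^{-1}B\V u$ satisfies $\V w^T\V z=0$, where $\V w=M\V1/\|M\V1\|$.
The regularization in \cite{HW} uses this identity to insert the term $\rho\V w\V w^T$, $\rho\ge0$.
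With $\Pi$ the $L^2$ projection onto constants, define
\[
R=\epsilon I+\rho M^{-1}\V w\V w^T=\epsilon I+\hat\rho\,\Pi,\qquad
\hat\rho=\frac{\rho|\Omega|}{\sum_K|K|^2},\qquad G=\frac{\mu}{\alpha^2}M^{-1}\tilde D .
\]
The operator $G$ is self-adjoint and positive definite in $L^2$, and $G\ge\gamma:=\mu c_0/\alpha^2$.
In the unknowns $(\V u,-\frac\alpha\mu p,\frac1\epsilon\V z+\frac\alpha\mu p)$, system \eqref{twofield} has the
right-hand side $(\V b_1/\mu,-\V b_2/\alpha,0)$. Its regularized matrix and the preconditioner of \cite{HW} are
\[
\mathcal A=\begin{bmatrix}A_1&0&-B^T\\0&-M(G+R)&-MR\\-B&-MR&-MR\end{bmatrix},\qquad
\mathcal P=\begin{bmatrix}A_1&0&0\\0&-M(G+R)&0\\-B&0&-M\end{bmatrix}.
\]
With $H=(G+R)^{-1}R$, multiplication gives
\begin{equation}\label{L}
\LL=\mathcal P^{-1}\mathcal A=\begin{bmatrix}I&0&-A_1^{-1}B^T\\0&I&H\\0&R&R+\Sigma\end{bmatrix},
\qquad L:=\begin{bmatrix}I&H\\R&R+\Sigma\end{bmatrix}.
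\end{equation}

Let $\mathbb P_k^0$ denote the polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$.
Unless stated otherwise, GMRES means the unrestarted method whose preconditioned residuals satisfy
\[
\|\V r_k\|=\min_{\pi\in\mathbb P^0_k}\|\pi(\LL)\V r_0\| .
\]
Lower bounds on $\|\V r_k\|$ also hold with restarts. The last two components of $\pi(\LL)(\V u,p,q)$ are $\pi(L)(p,q)$.
Since the first block column of $I-\LL$ vanishes,
\begin{equation}\label{factor}
(I-\LL)\,\pi(\LL)(\V u,p,q)=(I-\LL)\big(0,\pi(L)(p,q)\big).
\end{equation}
We also use the energy norm $\en{(\V u,p,q)}^2=\V u^TA_1\V u+((G+R)p,p)_0+\|q\|_0^2$.

The next proposition provides the upper bounds against which our results are measured.
Its Euclidean part is a norm-equivalence argument in the spirit of \cite{SS}.

\begin{pro}\label{pro:upper}
Let $c_0>0$ and $\hat\rho=1$. On every mesh, the eigenvalues of $\LL$ lie in $[a_0,4+d]$, where
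$a_0^{-1}=(1+2/\gamma)(1+2/\beta^2)$. For $k\ge2$ there is $\pi_k\in\mathbb P_k^0$ with $\pi_k(1)=0$ and
\[
\en{\pi_k(\LL)}\le C\theta^k,\qquad
\|\pi_k(\LL)\|\le C'\Big(\frac{\max_K|K|}{\min_K|K|}\Big)^{1/2}\theta^k .
\]
Here $C$ and $\theta<1$ depend only on $\Omega$ and $\gamma$, and $C'$ depends also on the shape regularity.
\end{pro}
\begin{proof}
The matrix $L$ is self-adjoint in the energy inner product. Its Rayleigh quotient is $S/\en{(0,p,q)}^2$, where
\[
S=(Gp,p)_0+(R(p+q),p+q)_0+(\Sigma q,q)_0 .
\]
Since $R\le2$, the quotient is at most $4+d$, and $(Rp,p)_0\le2S/\gamma$. Lemma~\ref{lem:sigma} gives
\[
\beta^2\|q\|_0^2\le((R+\Sigma)q,q)_0\le2S+2(Rp,p)_0 .
\]
These estimates show that the quotient is at least $a_0$.

From \eqref{L} and $((G+R)Hq,Hq)_0\le(Rq,q)_0$ we get
\[
\en{(I-\LL)(\V u,p,q)}\le C(\|p\|_0+\|q\|_0)\le C\en{(0,p,q)} .
\]
Let $\pi_k$ be $(1-z)^2$ times the Chebyshev residual polynomial of degree $k-2$ for $[a_0,4+d]$.
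Using the last estimate twice, together with \eqref{factor}, we obtain
\[
\en{\pi_k(\LL)(\V u,p,q)}\le C\theta^k(\|p\|_0+\|q\|_0).
\]
This gives the first bound. It also gives the second, because \eqref{energy} and the discrete
Poincar\'e--Friedrichs inequality \cite{Brenner} imply $\en{\V r}^2\ge c\min_K|K|\,\|\V r\|^2$ for all $\V r$.
\end{proof}

Thus, for $c_0>0$ and $\hat\rho=1$, GMRES in the energy inner product converges independently of the mesh,
of $\lambda$, and of $\kappa\Delta t$. On quasi-uniform meshes the same holds in the Euclidean inner product.

Below, $|\sigma|$ denotes the sum of the moduli of the coefficients of a polynomial $\sigma$, and
\[
\sigma_z(t)=\frac{\sigma(t)-\sigma(z)}{t-z}.
\]
If $\deg\sigma\le k$ and $|z|\le1$, then $|\sigma_z|\le k|\sigma|$.

\section{Stagnation of GMRES on corner-refined meshes}\label{sec:stag}

\subsection{Layered meshes}

Let the origin be a vertex of $\Omega$, and let $\omega$ be a linear function that is positive on
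$\overline\Omega\setminus\{0\}$. Such a function exists at every vertex of a convex polytope.
Fix $\Lambda>1$ and $C_*\ge1$. We say that a mesh has \emph{$n$ layers} if its elements can be assigned
levels $0,\dots,n$ so that, with $h_j=h_0\Lambda^{-j}$ for some $h_0>0$, the following conditions hold.
\begin{enumerate}
\item[(M1)] The levels of two elements with a common facet differ by at most one.
\item[(M2)] Each level $j\ge1$ has between $1$ and $C_*$ elements, and these have no obtuse dihedral angles.
Their diameters, their inradii, and the values of $\omega$ at their facet barycenters lie in $[h_j/C_*,C_*h_j]$.
\item[(M3)] Each level $j\ge1$ is connected through facets and has a facet on $\partial\Omega$.
\end{enumerate}
No condition is placed on the size, shape or number of the elements of level $0$.
Up to the end of the proof of Theorem~\ref{thm:stag}, constants depend only on $d,\Lambda,C_*$ and $\beta$.

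Examples are obtained from the uniform Kuhn mesh of $(0,1)^d$, of any width, by refining the corner cell repeatedly.
Take $\omega=x_1+\dots+x_d$. For $d=2$, split the triangle with vertices $\V0$, $\V a=(h,0)$, $\V b=(h,h)$ into
\[
[\V a,\V b,\tfrac12\V b],\qquad[\V a,\tfrac12\V a,\tfrac12\V b],\qquad[\V0,\tfrac12\V a,\tfrac12\V b].
\]
For $d=3$, split the tetrahedron with vertices $\V0$, $\V a=(h,0,0)$, $\V b=(h,h,0)$, $\V c=(h,h,h)$ into
\[
[\V a,\tfrac12\V b,\V b,\V c],\quad[\V a,\tfrac12\V b,\tfrac13\V c,\V c],\quad
[\V a,\tfrac12\V b,\tfrac13\V b,\tfrac13\V c],\quad[\V a,\tfrac13\V a,\tfrac13\V b,\tfrac13\V c],\quad
[\V0,\tfrac13\V a,\tfrac13\V b,\tfrac13\V c].
\]
In each of these tetrahedra the three consecutive edges are mutually orthogonal, so all are nonobtuse.
This is the known refinement by path tetrahedra; cf.~\cite{BKK}.
Extend the splitting by permuting the coordinates, and repeat it in the new corner cell.
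Each step creates one level, and the last corner cell is level $n$.
We call these \emph{refined uniform meshes}. They are conforming and shape regular, with $\Lambda=d$ and
$n\simeq1+\log(h_{\max}/h_{\min})$.

\subsection{Localization of Krylov spaces}

Let $P_i$ be the restriction to level $i$, and put
\[
[v]_i=h_i^{-d/2}\|P_iv\|_0,\qquad \|v\|_*^2=\sum_{i\ge1}\|P_iv\|^2 .
\]
For $i\ge1$ we have $[v]_i\simeq\|P_iv\|$. Let $\chi_j$ be the indicator of the levels $\ge j$, and let $g_j=\Sigma\chi_j$.

\begin{lem}\label{lem:decay}
There is $\theta<1$ such that, for $1\le j\le n$, $0\le i\le n$ and $\deg\sigma<k$,
\[
[\sigma(\Sigma)g_j]_i\le C^k|\sigma|\,\theta^{|i-j|}\min\{1,\Lambda^{d(i-j)}\}.
\]
\end{lem}
\begin{proof}
We first find $\theta_0<1$ such that, if $j\ge0$ and $q$ is constant on the union of the levels $>j$, then
\begin{equation}\label{onestep}
[\Sigma q]_i\le C\theta_0^{\,i-j}h_j^{-d/2}\|q\|_0,\qquad i\ge j .
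\end{equation}
The case $i=j$ follows from Lemma~\ref{lem:sigma}. For $i>j$, let $u$ be a component of $A_1^{-1}B^Tq$.
Its energy is at most $d\|q\|_0^2$. On a nonobtuse element, the first term of \eqref{energy} equals
\[
\sum_{\{e,e'\}}c_{ee'}(u_e-u_{e'})^2,\qquad c_{ee'}=-\boldsymbol\nu_{K,e}\cdot\boldsymbol\nu_{K,e'}/|K|\ge0 .
\]
Let $e$ be an interior facet of an element of level $\ge j+2$. Then $(B^Tq)_e=0$, so
$\sum_{e'}c_{ee'}(u_e-u_{e'})=0$, where $e'$ runs over the other facets of the two adjacent elements.
The barycenter values $\omega_e$ satisfy the same equation because $\omega$ is linear.
Hence $v_e=u_e/\omega_e$ is a weighted mean of the $v_{e'}$, with weights proportional to $c_{ee'}\omega_{e'}$.

Split the facets of an element $K$ of level $l\ge1$ into two nonempty groups. The affine function with values
$0$ and $1$ on the two groups has gradient at least $1/\operatorname{diam}K$.
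Some pair from different groups therefore has $c_{ee'}\ge ch_l^{d-2}$.
By (M2) and (M3), for $l\ge j+2$ every facet of level $l$ is thus joined to a boundary facet by a path of
bounded length within that level, along which the weights are at least $c$.

Let $V_i$ be the maximum of $|v_e|$ over the facets of elements of level $\ge i$, where $i\ge j+1$.
Each step $e\to e'$ of such a path in a level $\ge i+1$ gives $V_i-|v_e|\ge c(V_i-|v_{e'}|)$.
Since $v$ vanishes on boundary facets, we obtain $V_{i+1}\le\theta_0V_i$.
In particular, $V_{j+1}$ is attained on level $j+1$. There (M2), (M3) and the energy bound give
$|u_e|\le Ch_j^{1-d/2}\|q\|_0$, so $V_{j+1}\le Ch_j^{-d/2}\|q\|_0$.
The component $u$ contributes at most $CV_i$ to $|\Sigma q|$ on level $i$. This proves \eqref{onestep}.

By \eqref{onestep} and self-adjointness, $\|P_i\Sigma P_t\|_0\le C(\theta_0\Lambda^{-d/2})^{|i-t|}$ for all $i,t$.
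Fix $\theta\in(\theta_0,1)$ and let $\varpi(t)=\theta^{|t|}\min\{1,\Lambda^{dt}\}$. Then
\begin{equation}\label{conv}
[\Sigma v]_i\le C\sum_t(\theta_0/\theta)^{|i-t|}\varpi(i-t)\,[v]_t .
\end{equation}
We have $[g_j]_i\le C\varpi(i-j)$. For $i\ge j$ this follows from \eqref{onestep} and $\|\chi_j\|_0\le Ch_j^{d/2}$,
and for $i<j$ from \eqref{conv}. Since $\varpi(a)\varpi(b)\le\varpi(a+b)$, \eqref{conv} shows that each further
application of $\Sigma$ preserves this bound up to a constant factor.
\end{proof}

The coefficients of a GMRES polynomial are not known in advance. The next lemma removes them from the estimate:
every vector in the Krylov space of $g_j$ is concentrated within $O(k)$ levels of $j$.

\begin{lem}\label{lem:loc}
There is an integer $\ell\ge1$ with the following property.
If $\ell k<j\le n-\ell k$, $\deg\sigma<k$, and $v=\sigma(\Sigma)g_j$, then
\[
|\sigma|\le C^k\|v\|_*,\qquad \|P_iv\|\le\theta^{(|i-j|-\ell k)_+}\|v\|_*\quad(1\le i\le n).
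\]
\end{lem}
\begin{proof}
For $|z|\le\beta^2/2$, the operator $\Sigma-z$ has a uniformly $L^2$-bounded inverse on functions of mean zero.
Let $K$ be an element of level $j+t$, and let $\phi(z)$ be the value of $(\Sigma-z)^{-1}g_j$ on $K$.
Then $\phi(0)$ is one minus the mean of $\chi_j$. Level $j-1$ has measure comparable to that of the support of $\chi_j$,
so $\phi(0)\ge c$. Evaluating the identity
\[
\sigma(z)(\Sigma-z)^{-1}g_j=(\Sigma-z)^{-1}v-\sigma_z(\Sigma)g_j
\]
on $K$ and using Lemma~\ref{lem:decay}, we get
\begin{equation}\label{phi}
|\sigma(z)\phi(z)|\le C\Lambda^{dt/2}h_j^{-d/2}\|v\|_0+C^k\theta^t|\sigma| .
\end{equation}
By the maximum modulus principle there are points $z_1,\dots,z_k$ with $|z_i|=i\beta^2/(2k)$ and $|\phi(z_i)|\ge c$.
They satisfy $|z_i-z_l|\ge|i-l|\beta^2/(2k)$, so Lagrange interpolation gives
\[
|\sigma|\le\Big(\frac{4k}{\beta^2}\Big)^{k-1}\sum_{i=1}^k\frac{|\sigma(z_i)|}{(i-1)!\,(k-i)!}\le C^k\max_i|\sigma(z_i)| .
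\]
Take $t$ to be a sufficiently large constant multiple of $k$. The last term of \eqref{phi} is then absorbed, and
$|\sigma|\le C^kh_j^{-d/2}\|v\|_0$.

Next, let $0\le t'<j$ and apply Lemma~\ref{lem:decay} to the levels $i<j-t'$. This gives
\[
h_j^{-d}\|v\|_0^2=\sum_i\Lambda^{d(j-i)}[v]_i^2\le C\Lambda^{dt'}\|v\|_*^2+C^k\Lambda^{-dt'}|\sigma|^2 .
\]
Taking $t'$ to be a large constant multiple of $k$ and absorbing again proves the first claim,
provided $\ell k\ge t,t'$. Lemma~\ref{lem:decay} now gives $\|P_iv\|\le C^k\theta^{|i-j|}\|v\|_*$.
Since also $\|P_iv\|\le\|v\|_*$, the second claim follows after enlarging $\ell$.
\end{proof}

\subsection{The lower bound}

Changing $\mathcal A$ and $\mathcal P$ by matrices of ranks $m_1$ and $m_2$ changes $\LL$ by a matrix of rank at most
$m_1+m_2$. The following theorem therefore covers further regularizations, inherent or not,
as well as low-rank corrections of the preconditioner.

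\begin{thm}\label{thm:stag}
Let the mesh have $n$ layers, and fix $\mu,\alpha,\kappa\Delta t>0$ and $c_0,\rho\ge0$.
There is $\epsilon_0>0$, depending on the mesh and these parameters, such that the following holds for
$0<\epsilon\le\epsilon_0$. For every $k\ge1$ and every real matrix $E$ of rank $m\ge0$, there is $\V r_0\ne0$ with
\begin{equation}\label{stag}
\min_{\pi\in\mathbb P_k^0}\|\pi(\LL+E)\V r_0\|^2\ge\Big(1-C\,\frac{k(1+mk)}n\Big)\|\V r_0\|^2 .
\end{equation}
The constant $C$ depends only on $d,\Lambda,C_*$ and $\beta$.
\end{thm}
\begin{proof}
Put $J=mk+2$ and $w=\lfloor n/(J+1)\rfloor$. We may assume that $w/k$ exceeds a large constant,
since otherwise \eqref{stag} is trivial for large $C$.
Let $\mathcal X$ consist of the functions of mean zero in the span of $\chi_w,\chi_{2w},\dots,\chi_{Jw}$.
Its dimension is $mk+1$. A function $x\in\mathcal X$ has a constant value $x_a$ on the $a$th block of levels
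$[aw,(a+1)w)$, where $x_0=0$ and block $J$ extends to level $n$. Thus $\|x\|^2\ge w\sum_ax_a^2$.

For $\deg\sigma<k$, write
\[
v=\sigma(\Sigma)\Sigma x=\sum_{a=1}^Jv_a,\qquad v_a=(x_a-x_{a-1})\,\sigma(\Sigma)g_{aw}.
\]
Lemma~\ref{lem:loc} applies to each $v_a$. For $a\ne b$, splitting the levels at $(a+b)w/2$ shows that
\[
|\langle v_a,v_b\rangle_*|\le C\theta^{|a-b|w/2-\ell k}\|v_a\|_*\|v_b\|_* .
\]
As $w/k$ is large, it follows that
\begin{equation}\label{gram}
\|v\|_*^2\ge\tfrac12\sum_a\|v_a\|_*^2 .
\end{equation}
Use the Cauchy--Schwarz inequality on the levels within $\ell k$ of $aw$, and Lemma~\ref{lem:loc} on the others.
This gives $\sum_{i\ge1}\|P_iv_a\|\le C\sqrt k\,\|v_a\|_*$.
A block $b\notin\{a-1,a\}$ has distance at least $|a-b|w/2$ from level $aw$, so it contributes at most
$C\theta^{|a-b|}\|v_a\|_*$ to this sum. By Young's convolution inequality and \eqref{gram},
\[
|\langle x,v\rangle|\le C\sqrt k\sum_{a,b}\theta^{|a-b|}|x_b|\,\|v_a\|_*\le C\sqrt{k/w}\;\|x\|\,\|v\|_* .
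\]
Since $x$ vanishes on level $0$, we conclude that
\begin{equation}\label{angle}
\|x-v\|^2\ge\|x\|^2-2|\langle x,v\rangle|+\|v\|_*^2\ge(1-Ck/w)\|x\|^2 .
\end{equation}
Moreover, if $x\ne0$ and $v=0$, then \eqref{gram} and Lemma~\ref{lem:loc} force $\sigma=0$.
Hence $\Sigma x,\dots,\Sigma^kx$ are linearly independent.

The matrix $\LL$ is continuous in $\epsilon\in[0,1]$. At $\epsilon=0$ the operator $R$ annihilates functions of mean zero,
so $L^t(0,x)=(0,\Sigma^tx)$. By \eqref{angle}, inequality \eqref{stag} then holds with $E=0$ for all
$\V r_0=(0,0,x)$, $x\in\mathcal X$. The vectors $\LL\V r_0,\dots,\LL^k\V r_0$ are independent, so the distance
from $\V r_0$ to their span is jointly continuous in $(x,\epsilon)$ near $\epsilon=0$.
By compactness of the unit sphere of $\mathcal X$, the inequality persists on all of $\mathcal X$ for small $\epsilon$,
with $C$ doubled. Only finitely many pairs $(k,m)$ are nontrivial, so one $\epsilon_0$ serves for all.

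Finally, $E\LL^t\V r_0=0$ for $0\le t<k$ imposes at most $mk$ linear conditions on $x$.
Some nonzero $x\in\mathcal X$ satisfies them, and then $(\LL+E)^t\V r_0=\LL^t\V r_0$ for all $t\le k$.
\end{proof}

\begin{cor}\label{cor:rank}
Consider a refined uniform mesh with $n$ layers, and let $c_0>0$, $\hat\rho=1$, and $\epsilon\le\epsilon_0$ as in
Theorem~\ref{thm:stag}. With constants depending only on $d$ and $\gamma$, the following statements hold.
\begin{enumerate}
\item[(a)] The worst-case GMRES count for a relative tolerance $\eta\le1/2$ lies between $cn$ and $C(n+\log(1/\eta))$.
\item[(b)] If GMRES for $\LL+E$ halves every initial residual within $k$ steps, then $k(1+k\operatorname{rank}E)\ge cn$.
Conversely, some $E$ of rank at most $Cn$ achieves this with $k\le C$.
\end{enumerate}
\end{cor}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:stag}, and the upper bound in (a) from Proposition~\ref{pro:upper}.
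For the converse in (b), let $\LL_{\rm u}$ be the matrix \eqref{L} on the unrefined uniform mesh, with $\hat\rho=1$.
The matrices $A_1,A_p,B,M$ of the two meshes differ in $O(n)$ rows and columns, and $\Pi$ has rank one.
After padding to equal size, differences of rank $O(n)$ are preserved by sums, products, inverses and Schur complements.
Hence $\LL+E=\operatorname{diag}(\LL_{\rm u},I)$, up to ordering, for some $E$ of rank $O(n)$.
Now apply Proposition~\ref{pro:upper} to $\LL_{\rm u}$ and use $\pi_k(1)=0$.
\end{proof}

\section{Locking of GMRES on the unit square}\label{sec:lock}

Theorem~\ref{thm:stag} concerns the worst initial residual and does not quantify the role of $\lambda$.
In this section we determine the dependence on $k$, $\lambda$ and $N$ for one fixed load.

\subsection{The example}

Let $\Omega=(0,1)^2$, $n\ge4$, $\V x_{2i}=(2^{-i},0)$ and $\V x_{2i+1}=(0,2^{-i})$. The mesh consists of the triangles
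\[
K_j=[\V x_{j-1},\V x_j,\V x_{j+1}]\quad(1\le j<n),\qquad K_n=[\V x_{n-1},\V x_n,\V0],
\]
and their images under the half-turn about the center of the square.
It has $N=2n$ elements, and all its angles exceed $18^\circ$. The areas are $|K_j|=2^{-j-1}$ for $j<n$ and $|K_n|=2^{-n}$.

We solve the first time step with $\V f=(0,-1)$, $s=0$, and zero initial data, starting GMRES from zero. Thus
\[
\V r_0=(\V u_0,0,x),\qquad \V u_0=A_1^{-1}\V b_1/\mu,\qquad x=-M^{-1}B\V u_0 .
\]
In this section, constants depend only on $\mu,\alpha,c_0$ and $\kappa\Delta t$.

The elements form a chain. Its interior edges are $e_j=[\V x_j,\V x_{j+1}]$, $0\le j<n$, and their images $e_{-j}$.
Their unit normals are $\V n_j=(1,1)/\sqrt2$ for even $j$ and $\V n_j=(2,1)/\sqrt5$ for odd $j$.
Put $\tau=\V n_0\cdot\V n_1=3/\sqrt{10}$. If the normal of $e$ points from $K^-$ to $K^+$, set
\[
(\mathsf Dq)_e=q_{K^-}-q_{K^+},\qquad W=\operatorname{diag}\big(|K^-|^{-1}+|K^+|^{-1}\big),
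\]
and define
\[
X=I-W^{-1}\mathsf DM^{-1}\mathsf D^T,\qquad Y=I-M^{-1}\mathsf D^TW^{-1}\mathsf D .
\]
The matrix $X$ is tridiagonal and nonnegative, with zero diagonal and row sums at most one.
Since $I-X$ and $I-Y$ have the same nonzero eigenvalues, $Y$ also has spectral radius at most one. Moreover,
\begin{equation}\label{inter}
M^{-1}\mathsf D^TX=YM^{-1}\mathsf D^T .
\end{equation}

\begin{lem}\label{lem:formula}
On this mesh,
\begin{equation}\label{formula}
\Sigma=I-Y(10-9Y^2)^{-1},\qquad (10-9Y^2)x=M^{-1}\mathsf D^T\varphi,
\end{equation}
where the edge vector $\varphi$ satisfies $\varphi_{-j}=\varphi_j$ and $c\,2^{-3|j|/2}\le\varphi_j\le C\,2^{-3|j|/2}$.
\end{lem}
\begin{proof}
For each displacement component, use the edge unknowns $v_e=|e|u_e$.
By \eqref{energy}, an element with interior edges $e,e'$ contributes $(v_e^2+v_{e'}^2-2\tau v_ev_{e'})/|K|$
to the Crouzeix--Raviart energy. An end element contributes $v_e^2/|K|$.
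The stiffness matrix is therefore $W(I-\tau X)$, with inverse $\sum_{t\ge0}(\tau X)^tW^{-1}$.
We have $BA_1^{-1}B^T=\mathsf D^TF\mathsf D$, where $F$ is this inverse with entry $(i,j)$ multiplied by
$\V n_i\cdot\V n_j$. This multiplies the odd powers of $X$ by $\tau$ and leaves the even ones unchanged. Hence
\[
F=(I+\tau^2X)(I-\tau^2X^2)^{-1}W^{-1}.
\]
By \eqref{inter}, $\Sigma=(10+9Y)(10-9Y^2)^{-1}(I-Y)$, which is the first identity.

The load on $e$ after elimination of the element values is $\frac13(|K^-|+|K^+|)\V f$. Therefore
\[
x=M^{-1}\mathsf D^T\mathsf N(I-\tau X)^{-1}b,\qquad
b_e=\frac{|K^-||K^+|}{3\mu|e|},\qquad \mathsf N=\operatorname{diag}(-\V f\cdot\V n_j).
\]
The matrix $\mathsf N$ has positive diagonal and commutes with $X^2$. By \eqref{inter}, the second identity holds with
$\varphi=10\,\mathsf N(I+\tau X)b$. The bounds follow from $b_{e_j}\simeq2^{-3|j|/2}$.
\end{proof}

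Call a piecewise constant function \emph{odd} if the half-turn changes its sign.
The function $x$ is odd by \eqref{formula}. The operators $Y$, $\Sigma$ and $G$ preserve oddness,
and $\Pi$ annihilates odd functions. All pressures in the iteration are therefore odd, and on them
$R=\epsilon I$ and $H=\epsilon(G+\epsilon)^{-1}$. In particular, \emph{the iterates do not depend on $\rho$}.

On odd pairs the eigenvalues of $L$ lie in $[\beta^2/5,4]$, also for $c_0=0$.
Indeed, the form $S$ in the proof of Proposition~\ref{pro:upper} satisfies
$\en{(0,p,q)}^2\le2S+3\|q\|_0^2\le5S/\beta^2$ and $S\le4\en{(0,p,q)}^2$.

From now on we restrict these operators to odd functions, which we identify with their values $(q_1,\dots,q_n)$ on
$K_1,\dots,K_n$. This changes Euclidean norms only by a factor $\sqrt2$. The areas give
\begin{equation}\label{Y}
\begin{aligned}
(Yq)_1&=-\tfrac13q_1+\tfrac13q_2,&(Yq)_j&=\tfrac23q_{j-1}+\tfrac13q_{j+1}\quad(2\le j\le n-2),\\
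(Yq)_{n-1}&=\tfrac23q_{n-2}-\tfrac16q_{n-1}+\tfrac12q_n,\quad&(Yq)_n&=\tfrac12q_{n-1}+\tfrac12q_n .
\end{aligned}
\end{equation}
Thus $\Sigma$, which is self-adjoint in $L^2$, is in Euclidean coordinates a rational function of a
convection--diffusion matrix. For $\zeta>1$, let $\|q\|_\zeta^2=\sum_j\zeta^{2j}|q_j|^2$.

\begin{lem}\label{lem:norms}
We have $\|Y\|\le1$, $\|I-\Sigma\|\le1$, $\|A_1^{-1}B^T\|\le C$ and $\|\V r_0\|\simeq1$.
There is $\zeta\in(1,\sqrt2)$, independent of $n$ and $\epsilon$, such that
\[
\|Y\|_\zeta\le1.01,\qquad\|H\|+\|H\|_\zeta\le C\epsilon,\qquad\|L\|_\zeta\le C,\qquad\|x\|_\zeta\le C .
\]
\end{lem}
\begin{proof}
For real $q$, convexity gives $(Yq)_1^2\le\frac13(q_1^2+q_2^2)$ and
$(Yq)_j^2\le\frac23q_{j-1}^2+\frac13q_{j+1}^2$ for $2\le j\le n-2$. Hence
\begin{align*}
\|q\|^2-\|Yq\|^2&\ge\tfrac23q_{n-2}^2+\tfrac23q_{n-1}^2+q_n^2-(Yq)_{n-1}^2-(Yq)_n^2\\
&=\tfrac1{18}(2q_{n-2}+q_{n-1}-3q_n)^2+\tfrac13q_{n-1}^2\ge0 .
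\end{align*}
So $\|Y\|\le1$, and $\|I-\Sigma\|\le1$ by \eqref{formula}.

Every element has a boundary edge, so \eqref{energy} is positive definite in its remaining unknowns.
This form is scale invariant for $d=2$, and only finitely many shapes occur.
The eigenvalues of $A_p$ and $A_1$ therefore lie in $[c,C]$. Since $\|B\|\le C$ and $\|\V b_1\|\simeq1$,
we get $\|A_1^{-1}B^T\|\le C$ and $\|\V u_0\|\simeq1$.

The vector $(G+\epsilon)^{-1}q$ is the element part of $\mathsf K^{-1}(Mq,0)$, where
\[
\mathsf K=\mu\alpha^{-2}\kappa\Delta t\,A_p+(\gamma+\epsilon)\operatorname{diag}(M,0).
\]
This matrix is banded along the chain, and its eigenvalues lie in $[c,C]$.
Give the weight $\zeta^j$ to $K_j$, $e_j$ and their images. Conjugation by these weights changes $\mathsf K$ and $Y$ by
$O(\zeta-1)$ in norm. For $\zeta$ close to one this proves the bounds on $Y$ and $H$; it is the familiar decay of
inverses of band matrices \cite{DMS}. It also follows that $\|(10-9Y^2)^{-1}\|_\zeta\le C$.
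The remaining bounds now follow from \eqref{formula}, because the entries of $M^{-1}\mathsf D^T\varphi$ are $O(2^{-j/2})$.
\end{proof}

For $\xi$ near $1$, put
\[
y=\frac{2\xi}3+\frac1{3\xi},\qquad z=1-\frac y{10-9y^2}.
\]
At $\xi=1$ we have $y=1$, $z=0$ and $dz/d\xi=-19/3$. Thus $\xi$ and $y$ are analytic functions of $z$ near zero, and
\begin{equation}\label{xi}
\xi=1-\tfrac3{19}z+O(z^2).
\end{equation}
From \eqref{formula} we obtain the factorization
\begin{equation}\label{Q}
Q_z(\Sigma-z)=y-Y,\qquad Q_z=(10-9y^2)(10+9yY)^{-1}(10-9Y^2).
\end{equation}
For $z$ near zero, $Q_z$ and its inverse are bounded in $\|\cdot\|$ and in $\|\cdot\|_\zeta$.
Define $\psi=\psi(z)\in\mathbb C^n$ by
\[
\psi_0=-1,\qquad\psi_1=1,\qquad\tfrac13\psi_{j-1}+\tfrac23\psi_{j+1}=y\psi_j .
\]
The next lemma shows that $\psi$ is an approximate left eigenvector which is not orthogonal to the data.

\begin{lem}\label{lem:psi}
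There are $n_0$ and a neighborhood of zero, independent of $n$, such that for $n\ge n_0$ and $z$ in this neighborhood,
\[
|\psi_j|\le C|\xi|^j,\qquad|\psi^TQ_zx|\ge c .
\]
If also $|\xi|\le1$, then $|\psi^T(y-Y)q|\le C(|q_{n-1}|+|q_n|)$ for all $q$.
\end{lem}
\begin{proof}
The characteristic roots of the recurrence are $\xi$ and $1/(2\xi)$, which gives the first bound.
By \eqref{Y}, the first $n-2$ entries of $\psi^T(y-Y)$ vanish, which gives the last one.

The function $\Phi(z)=\psi^TQ_zx$ is analytic. It is bounded uniformly in $n$ on a fixed disc on which
$|\xi|\le\sqrt\zeta$, because $\|Q_zx\|_\zeta\le C$. By Cauchy's estimate it suffices to show that $\Phi(0)\ge c$.
At $z=0$ we have $\psi_j=3-2^{2-j}$, so $\psi_j/|K_j|$ is positive and increasing.
The entries of $M^{-1}\mathsf D^T\varphi$ are $(\varphi_{j-1}-\varphi_j)/|K_j|$, with $\varphi_n=0$.
Summation by parts gives
\[
\psi^T(10-9Y^2)x=\varphi_0\frac{\psi_1}{|K_1|}
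+\sum_{j=1}^{n-1}\varphi_j\Big(\frac{\psi_{j+1}}{|K_{j+1}|}-\frac{\psi_j}{|K_j|}\Big)\ge4\varphi_0\ge c .
\]
The left side equals $\psi^T(10+9Y)Q_0x=19\Phi(0)-9\psi^T(I-Y)Q_0x$. The last term is $O(\zeta^{-n})$, and the claim follows.
\end{proof}

\subsection{Two-sided convergence estimates}

\begin{thm}\label{thm:lock}
Fix $\mu,\alpha,\kappa\Delta t>0$ and $c_0\ge0$. There are $c,C,\epsilon_0>0$ such that, in the above example,
for all $n\ge4$, $\rho\ge0$ and $0<\epsilon\le\epsilon_0$,
\begin{align}
\|\V r_k\|&\ge c\,k^{-1/2}e^{-C\epsilon k}\,\|\V r_0\|,&&1\le k\le cN,\label{lower}\\
\|\V r_k\|&\le C\,k^{-1/2}e^{-c\epsilon k}\,\|\V r_0\|,&&k\ge1.\label{upper}
\end{align}
\end{thm}
\begin{proof}[Proof of \eqref{lower}]
We show that the GMRES polynomial $\pi$ must be small on a disc which almost reaches the origin.
By decreasing $c$ we may assume $n\ge n_0$.

On the disc $|z-a|\le a$ we have $|z|^2\le2a\operatorname{Re}z$. By \eqref{xi} we can fix $a\in(0,1/4]$ so small that
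Lemma~\ref{lem:psi} applies on this disc and $|\xi|\le1-\frac1{10}\operatorname{Re}z$ there. Put
\[
\delta=C_1\epsilon+\frac a{4k},\qquad\mathbb D=\{z:|z-a|\le a-\delta\},
\]
where $C_1\ge1$ is chosen below and $C_1\epsilon_0\le a/4$. Then $\delta\le a/2$, and $|\xi|\le1-\delta/10$ on $\mathbb D$.

Let $(r^p,r^q)=\pi(L)(0,x)$ be the pressure components of $\V r_k$.
For $z\in\mathbb D$, put $(p,q)=\pi_z(L)(0,x)$ and $q_{\rm end}=|q_{n-1}|+|q_n|$. Then
\[
(L-z)(p,q)=(r^p,r^q)-\pi(z)(0,x).
\]
The first row gives $\|p\|\le C(\|\V r_k\|+\|q\|)$. The second row and \eqref{Q} give
\begin{equation}\label{main}
(y-Y)q+\pi(z)Q_zx=g:=Q_z\big(r^q-\epsilon(p+q)\big),\qquad\|g\|\le C(\|\V r_k\|+\epsilon\|q\|).
\end{equation}
Multiply by $\psi^T$. Since $\|\psi\|\le C\delta^{-1/2}$, Lemma~\ref{lem:psi} yields
\begin{equation}\label{piz}
|\pi(z)|\le C\delta^{-1/2}\|g\|+Cq_{\rm end}.
\end{equation}

To estimate $q$, let $U$ be the shift $(Uq)_j=q_{j+1}$, with $(Uq)_n=0$. By \eqref{Y},
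\[
-\tfrac23(I-\xi U)\big(I-(2\xi)^{-1}U\big)q=U(y-Y)q+v,\qquad\|v\|_{\ell^1}\le Cq_{\rm end}.
\]
The inverse of $I-(2\xi)^{-1}U$ is bounded. The inverse of $I-\xi U$ has norm at most $C/\delta$,
and its columns have norm at most $C\delta^{-1/2}$. Also $\|Q_zx\|_{\ell^1}\le C$.
From \eqref{main} and then \eqref{piz} we obtain
\[
\|q\|\le C\delta^{-1}\|g\|+C\delta^{-1/2}\big(|\pi(z)|+q_{\rm end}\big)\le C\delta^{-1}\|g\|+C\delta^{-1/2}q_{\rm end}.
\]
Insert this into the bound for $g$. The constants do not depend on $C_1$, and $\epsilon/\delta\le1/C_1$.
For large $C_1$ we can therefore absorb $\|g\|$ and get $\|g\|\le C(\|\V r_k\|+q_{\rm end})$. Thus
\begin{equation}\label{piz2}
|\pi(z)|\le C\sqrt k\,\big(\|\V r_k\|+q_{\rm end}\big),\qquad z\in\mathbb D .
\end{equation}

Let $\mathsf m=\max_{z\in\mathbb D}|\pi(z)|$. The radius of $\mathbb D$ is at least $a/2$, so Cauchy's estimates give
$|\pi|\le C^k\mathsf m$. By Lemma~\ref{lem:norms},
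\[
q_{\rm end}\le C\zeta^{-n}\|q\|_\zeta\le C^k\zeta^{-n}\mathsf m .
\]
For $k\le cN$ this term can be absorbed in \eqref{piz2}, and so $\mathsf m\le C\sqrt k\,\|\V r_k\|$.
Finally, the maximum principle for $\pi(z)/(z-a)^k$ outside $\mathbb D$ gives
\[
1=|\pi(0)|\le(1-\delta/a)^{-k}\,\mathsf m\le e^{2\delta k/a}\,\mathsf m\le Ce^{C\epsilon k}\sqrt k\,\|\V r_k\| .
\]
Since $\|\V r_0\|\simeq1$, this proves \eqref{lower}.
\end{proof}

\begin{proof}[Proof of \eqref{upper}]
We average a Richardson iteration. The matrix $Z=I-L/2$ acts by
\[
Z(p,q)=\tfrac12\big(p-Hq,\;-\epsilon p+(1-\epsilon)q+(I-\Sigma)q\big).
\]
Choose a constant $c_1\in(0,1]$ with $c_1\|H\|\le\epsilon/2$, and let $\epsilon_0\le c_1/2$.
By Lemma~\ref{lem:norms}, $Z$ contracts the norm $c_1\|p\|+\|q\|$ by the factor $1-\epsilon/4$. Hence
\begin{equation}\label{Z}
\|Z^t\|\le C(1-\epsilon/4)^t .
\end{equation}

We claim that $s_l=\sum_{t<l}Z^t(0,x)$ satisfies $\|s_l\|\le C\sqrt l$.
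First let $\epsilon=0$, and denote the corresponding objects by $Z_0$ and $s_l^0$.
Then $Z_0(0,q)=(0,Vq)$ with the contraction $V=I-\Sigma/2$.
In terms of the differences $q'_j=q_{j+1}-q_j$, the rows of $(I-Y)q$ are
\[
q_1-\tfrac13q_1',\qquad\tfrac23q'_{j-1}-\tfrac13q'_j\quad(2\le j\le n-2),\qquad
\tfrac23q'_{n-2}-\tfrac12q'_{n-1},\qquad\tfrac12q'_{n-1}.
\]
Take $q=\Sigma^{-1}x$. Then $(I-Y)q=Q_0x$ has entries $O(\zeta^{-j})$.
Solving backward from the last row gives $|q'_j|\le C\zeta^{-j}$, and then $|q_1|\le C$.
Thus $|q_n|\le C$ and $|q_j-q_n|\le C\zeta^{-j}$.
The vector $v_j=q_n\min\{j/l,1\}$ satisfies $\|q-v\|\le C\sqrt l$ and $\|\Sigma v\|\le C\|(I-Y)v\|\le C/\sqrt l$. Therefore
\[
\|s_l^0\|=\Big\|2(I-V^l)(q-v)+\sum_{t<l}V^t\Sigma v\Big\|\le C\sqrt l .
\]
For $\epsilon>0$ we have $s_{l+1}-s^0_{l+1}=Z(s_l-s_l^0)+(Z-Z_0)s_l^0$ and $\|Z-Z_0\|\le C\epsilon$.
Summing with \eqref{Z} gives $\|s_l-s_l^0\|\le C\sqrt l$, which proves the claim.

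The case $k=1$ is trivial. For $k\ge2$, put $l=\lfloor k/2\rfloor$ and
\[
\pi(z)=(1-z)\,(1-z/2)^l\,\frac1l\sum_{t<l}(1-z/2)^t\in\mathbb P_k^0 .
\]
By \eqref{factor} and Lemma~\ref{lem:norms}, $\|\pi(\LL)\V r_0\|\le C\|Z^ls_l\|/l\le C(1-\epsilon/4)^l/\sqrt l$.
\end{proof}

\begin{cor}\label{cor:count}
Under the assumptions of Theorem~\ref{thm:lock}, the following statements hold.
\begin{enumerate}
\item[(a)] For $0<\eta<1$, the first index $k$ with $\|\V r_k\|\le\eta\|\V r_0\|$ satisfies
\[
k\simeq\min\Big\{N,\ \frac1\epsilon\log\Big(1+\frac\epsilon{\eta^2}\Big)\Big\}.
\]
\item[(b)] For $1\le k\le cN$, the error $\V e_k$ of the $k$th iterate satisfies $\en{\V e_k}\ge c\,k^{-C}e^{-C\epsilon k}$.
\end{enumerate}
\end{cor}
\begin{proof}
If $k\le cN$, then \eqref{lower} gives $\epsilon k\,e^{C\epsilon k}\ge c\epsilon\eta^{-2}$.
The left side is at most $e^{(C+1)\epsilon k}-1$, and the lower bound in (a) follows.
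The upper bound follows from \eqref{upper}, the inequality $te^t\ge e^t-1$, and the termination of GMRES in $O(N)$ steps.

For (b), write $\V r_k=(\V r^u,r^p,r^q)$ and $\zeta^2=2^\vartheta$, so that $0<\vartheta<1$.
The orthogonality property of GMRES and Lemma~\ref{lem:norms} give
\[
\|\V r_k\|^2=\langle\V r_k,\V r_0\rangle\le C\|\V r^u\|+C\Big(\sum_j2^{-\vartheta j}|r^q_j|^2\Big)^{1/2}
\le C\en{\V r_k}^\vartheta\,\|\V r_k\|^{1-\vartheta}.
\]
The last step uses H\"older's inequality, $|K_j|\simeq2^{-j}$ and $A_1\ge cI$.
On vectors with odd pressures, \eqref{L} shows that $\LL$ is uniformly bounded in the energy norm.
Hence $\en{\V e_k}\ge c\en{\V r_k}\ge c\|\V r_k\|^{1+1/\vartheta}$, and \eqref{lower} completes the proof.
\end{proof}

For $\eta\le\epsilon$ and $N$ large, the count in (a) has order $(\lambda/\mu)\log(1/\eta)$.
For comparison, conjugate gradients for the unregularized elasticity block $\epsilon A_1+B^TM^{-1}B$, preconditioned by
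$A_1$ alone, need $O(\sqrt{\lambda/\mu}\,\log(1/\eta))$ steps in their energy norm, by Lemma~\ref{lem:sigma}.
For $\epsilon\le\eta^2$ the count has order $\min\{N,\eta^{-2}\}$.
Part (b) shows that changing only the stopping test would not restore a uniform convergence factor.

\section{Conclusions}\label{sec:concl}

We have shown that quasi-uniformity cannot be replaced by shape regularity in the Euclidean GMRES theory of \cite{HW}.
With $n$ nonobtuse layers at a convex corner and $\lambda$ sufficiently large, no modification of rank $o(n)$ gives
bounded worst-case iteration counts. In the example on the unit square, the effective convergence factor is
$1-\Theta(\mu/\lambda)$ for every $\rho\ge0$, over a number of steps proportional to $N$.
For $c_0>0$ there is a simple remedy. By Proposition~\ref{pro:upper}, the choice $\rho=\sum_K|K|^2/|\Omega|$ together with
the energy inner product gives convergence independent of the mesh and of $\lambda$.

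The lower bounds concern left preconditioning with the Euclidean inner product, exact block solves and exact arithmetic.
They make no claim about MINRES or right preconditioning. They are asymptotic in the number of layers, which is
logarithmic in $h_{\max}/h_{\min}$, and their constants have not been optimized.
It remains open whether the linear dependence on $\lambda$ in Theorem~\ref{thm:lock} occurs on all layered meshes,
and whether the bound $k\ge c\sqrt{n/m}$ from Theorem~\ref{thm:stag} is sharp for $1\le m\ll n$.

\end{document}
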